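# A Short Proof of the Uniform Partial-Sum Theorem for Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Chen, Galvao, Rho, Vogelsang and Yoon (2026) on partial sums of estimated quantile regression scores under weak dependence. The theorem says that, uniformly over time and quantile levels, estimation ties down the partial-sum process up to an error of order $T^{-1/4}\log T$. The proof consists of one Chernoff bound, derived from scratch, and one union bound over a finite set of coefficient vectors. It needs no chaining, no partition of the quantile range, no covariance or Bernstein inequality for mixing processes, and no expansion of the conditional distribution function. It also uses fewer assumptions, and it delivers the rate without any rate condition on the Bahadur remainder.

**Keywords:** quantile regression, sequential empirical process, $\beta$-mixing, fixed-smoothing asymptotics.

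## 1 Introduction

Quantile regression (QR) is widely applied to time series, and much of the accompanying inference is built from partial sums of estimated scores. Examples are tests for structural change (Qu, 2008; Su and Xiao, 2008) and fixed-smoothing tests in the tradition of Kiefer and Vogelsang (2005) and Müller (2007). To compare effects across quantiles, one needs the joint behavior of these sums in the time index and the quantile level.

Chen, Galvao, Rho, Vogelsang and Yoon (2026), henceforth CGRVY, determine this behavior for geometrically $\beta$-mixing data in their Theorem 3.1. Their proof reduces to nonnegative regressors, partitions the quantile range, and bounds three resulting processes separately. The leading process is handled by a covariance calculation based on bivariate densities, a second partition in the coefficient space, and two applications of the Bernstein inequality of Merlevède, Peligrad and Rio (2009). A drift term is then linearized and matched with the Bahadur representation.

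This paper proves all three parts of that theorem, including the rate, from three observations.

1. **The drift need not be computed.** By stationarity, the mean of a partial sum at fixed coefficients is exactly linear in time. Tying down removes it, whatever its slope.
2. **One discretization suffices.** Round both the estimated and the true coefficients to a net of mesh $1/T$. The quantile level then drops out, and rounding affects only observations in thin slabs around the two regression hyperplanes. The slab around the fitted hyperplane also contains every zero residual, so it controls the full-sample score as well.
3. **An elementary tail bound is sharp enough.** Observations spaced a large multiple of $\log T$ apart are nearly independent. A Chernoff bound that keeps the third moment then gives the stated rate with exactly four moments of the regressors.

The paper draws on two strands of earlier work. The first concerns partial sums with estimated parameters. Bai (1996) and Qu (2008) treat serially uncorrelated scores, and the cancellation of a linear drift in a tied-down sum is familiar from that literature. Wu and Zhou (2018) study cumulative sums of M-estimation gradients for nonstationary dependent data. Hwang and Valdés (2025) and Hoga and Schulz (2025) develop inference under dependence at a given quantile. We know of no proof of the full theorem other than that of CGRVY.

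The second strand supplies the techniques, each of which is classical. Combining a finite grid with an exponential bound goes back to Bahadur (1966). Koenker and Portnoy (1987) used it for regression quantiles with independent errors, uniformly in the quantile level. Bounding the full-sample score by the zero residuals follows Koenker and Bassett (1978) and Ruppert and Carroll (1980). The use of a higher moment in a truncated Chernoff bound is taken from Fuk and Nagaev (1971), the splitting into residue classes from Hoeffding (1963), and the total variation comparison from Eberlein (1984) and Yu (1994). The contribution here is an arrangement of these devices that makes the remaining steps unnecessary.

Section 2 sets out the model, Section 3 states the results, and Section 4 offers closing comments. All proofs are in the Appendix.

## 2 Econometric Model

We observe $w_t=(y_t,x_t')'$ for $t=1,\dots,T$. Here $y_t$ is scalar and $x_t\in\mathbb R^p$ has first coordinate one, so $\|x_t\|\ge1$. Fix $\epsilon\in(0,1/2)$ and a closed set $\mathcal T\subset[\epsilon,1-\epsilon]$. For $\tau\in\mathcal T$, the conditional $\tau$-quantile of $y_t$ given $x_t$ is $x_t'\beta_0(\tau)$. Let $\widehat\beta(\tau)$ be any minimizer of

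$$\sum_{t=1}^T\rho_\tau(y_t-x_t'\beta),\qquad \rho_\tau(u)=u\,(\tau-I(u\le0)). \tag{1}$$

The true and estimated scores are

$$z_t(\tau)=\big(\tau-I(y_t\le x_t'\beta_0(\tau))\big)x_t,\qquad \widehat z_t(\tau)=\big(\tau-I(y_t\le x_t'\widehat\beta(\tau))\big)x_t,$$

and their normalized partial sums are

$$S(k,\tau)=T^{-1/2}\sum_{t=1}^kz_t(\tau),\qquad \widehat S(k,\tau)=T^{-1/2}\sum_{t=1}^k\widehat z_t(\tau).$$

Write $f(y|x)$ for the conditional density of $y_t$, and put

$$D(\tau)=\mathrm E\big[f(x_t'\beta_0(\tau)|x_t)\,x_tx_t'\big],\qquad \Lambda(\tau_1,\tau_2)=\sum_{j\in\mathbb Z}\operatorname{Cov}\big(z_0(\tau_1),z_j(\tau_2)\big).$$

The kernel and orthonormal series estimators of $\Lambda(\tau,\tau)$ are

$$\widehat\Lambda^{\rm KE}(\tau)=\frac1T\sum_{t,s=1}^T\mathcal K\Big(\frac{t-s}{M}\Big)\widehat z_t(\tau)\widehat z_s(\tau)',\qquad \widehat\Lambda^{\rm OS}(\tau)=\frac1K\sum_{j=1}^K\Phi_j(\tau)\Phi_j(\tau)',$$

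where $\Phi_j(\tau)=T^{-1/2}\sum_{t=1}^T\phi_j(t/T)\widehat z_t(\tau)$. The kernel $\mathcal K$ is symmetric with $\mathcal K(0)=1$. The functions $\phi_j$ are orthonormal in $L^2[0,1]$ and integrate to zero.

## 3 Uniform Asymptotic Theory

Let $G$ be a centered Gaussian process on $[0,1]\times\mathcal T$ with covariance $(r_1\wedge r_2)\Lambda(\tau_1,\tau_2)$, and let $\widetilde G(r,\tau)=G(r,\tau)-rG(1,\tau)$. We write $[\cdot]$ for the integer part and $\Rightarrow$ for weak convergence in the uniform norm. Outer probability is understood where needed. The first two assumptions are those of CGRVY.

**Assumption 1.** $S([rT],\tau)\Rightarrow G(r,\tau)$ in $\ell^\infty([0,1]\times\mathcal T)$.

**Assumption 2.** $\sqrt T(\widehat\beta(\tau)-\beta_0(\tau))=D(\tau)^{-1}S(T,\tau)+r_T(\tau)$, where $\sup_{\tau\in\mathcal T}\|r_T(\tau)\|=o_p(1)$.

The third retains only part of their Assumption 3.

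**Assumption 3.**

- (i) $\mathrm E\|x_t\|^4<\infty$.
- (ii) $(w_t)$ is strictly stationary, and its $\beta$-mixing coefficients satisfy $\beta_{\rm mix}(l)\le Ba^l$ for some $B\ge0$ and $a\in(0,1)$.
- (iii) $f(y|x)\le\bar f<\infty$ for all $y$ and all $x$ in the support $\mathcal X$ of $x_t$.
- (iv) For some $c>0$ and all $\tau\in\mathcal T$, $f(x'\beta_0(\tau)|x)\ge c$ on $\mathcal X$, and $D(\tau)$ is positive definite.

Here $\beta_{\rm mix}(l)$ is the total variation distance, $\sup_E|P(E)-Q(E)|$, between the joint law of $\big((w_t)_{t\le0},(w_t)_{t\ge l}\big)$ and the product of its two marginals. CGRVY also assume sixth-order cross moments, bounded bivariate conditional densities, a bounded derivative of $f$, and two uniform laws of large numbers. None of these is used below.

**Theorem 3.1.** *Let $u_T(r,\tau)=\widehat S([rT],\tau)-S([rT],\tau)+rS(T,\tau)$. Under Assumptions 1–3:*

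- *(i) $u_T=o_p(1)$ uniformly on $[0,1]\times\mathcal T$;*
- *(ii) $u_T=O_p(T^{-1/4}\log T)$ uniformly on $[0,1]\times\mathcal T$;*
- *(iii) $\widehat S([rT],\tau)\Rightarrow\widetilde G(r,\tau)$ in $\ell^\infty([0,1]\times\mathcal T)$.*

**Remark 3.1.** This contains Theorem 3.1 of CGRVY, who state (ii) under the further hypothesis $r_T=o_p(T^{-1/4}\log T)$. Our proof uses Assumption 2 only to obtain uniform $\sqrt T$-consistency.

**Remark 3.2.** The proof of Lemma B.2 in CGRVY passes from $\max_{t\le T}\|x_t\|=o_p(T^{1/4})$ to a bound of order $T^{1/4-\kappa}$ with $\kappa>0$. Four moments do not justify this step, as independent regressors with tails of order $u^{-4}(\log u)^{-2}$ show. Lemma A.1 below works at the level $T^{1/4}$ itself.

For completeness we also derive the two fixed-smoothing limits, Theorems 3.2 and 3.3 of CGRVY. They are consequences of Theorem 3.1 and play no part in its proof. Extend $\widetilde G(\cdot,\tau)$ by zero outside $[0,1]$.

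**Theorem 3.2.** *Let $M=bT$ with $b\in(0,1]$ fixed. Suppose that $\mathcal K_b(v)=\mathcal K(v/b)$ is continuous and that $\mu=-\mathcal K_b''$, in the sense of distributions, is a finite signed measure on $(-1,1)$. Under Assumptions 1–3,*

$$\widehat\Lambda^{\rm KE}(\tau)\Rightarrow\iint\widetilde G(r+u,\tau)\widetilde G(r,\tau)'\,dr\,\mu(du)\quad\text{in }\ell^\infty(\mathcal T).$$

The three limits in CGRVY correspond to the following measures, where $\delta_u$ is a point mass. When $b=1$, the atoms at $\pm b$ contribute nothing.

| Kernel | $\mu(du)$ |
|---|---|
| Twice continuously differentiable | $-b^{-2}\mathcal K''(u/b)\,du$ |
| Continuous, zero outside $(-1,1)$, with bounded continuous $\mathcal K''$ inside | $-b^{-2}\mathcal K''(u/b)I(-b<u<b)\,du+b^{-1}\mathcal K'_-(1)(\delta_b+\delta_{-b})$ |
| Bartlett | $b^{-1}(2\delta_0-\delta_b-\delta_{-b})$ |

**Theorem 3.3.** *Let $K$ be fixed and $\phi_1,\dots,\phi_K$ be Lipschitz. Under Assumptions 1–3, $\widehat\Lambda^{\rm OS}(\tau)\Rightarrow K^{-1}\sum_{j=1}^KH_j(\tau)H_j(\tau)'$ in $\ell^\infty(\mathcal T)$, where the $H_j$ are independent copies of $G(1,\cdot)$.*

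## 4 Conclusion

For a uniformly $\sqrt T$-consistent QR estimator, the tied-down expansion of the score process follows from stationarity, the first-order condition, and a tail bound for polynomially many fixed functions. Neither the form of the estimation effect nor the smoothness of the conditional density enters. Since the proof never compares two quantile levels, uniformity over quantiles takes no more work than the case of a single quantile.

## A Appendix: Proofs

The proof of Theorem 3.1 uses one lemma, which concerns a single fixed function. We write $\mathrm Eg$ for $\mathrm Eg(w_1)$.

**Lemma A.1.** *Under Assumption 3(ii), for any $A,N>0$ there are constants $C$ and $T_0$ with the following property. If $T\ge T_0$, $k\le T$, and the measurable real function $g$ satisfies*

$$|g|\le T^{1/4},\qquad \mathrm Eg^2\le AT^{-1/2},\qquad \mathrm E|g|^3\le AT^{-1/2},$$

*then*

$$\Pr\Big(\Big|\sum_{t=1}^kg(w_t)-k\,\mathrm Eg\Big|>CT^{1/4}\log T\Big)\le T^{-N}.$$

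*Proof.* Let $T\ge3$, $\ell=\log T$ and $\lambda=\ell/(4T^{1/4})$. For $|u|\le v$, the exponential series gives $e^u\le1+u+u^2/2+(|u|/v)^3e^v$. Take $u=\lambda g$ and $v=\ell/4$, so that the last term equals $|g|^3T^{-1/2}$. Then

$$\mathrm Ee^{\lambda g}\le1+\lambda\mathrm Eg+\frac{A\ell^2}{32T}+\frac AT\le\exp\Big(\lambda\mathrm Eg+\frac{A\ell^2}{T}\Big).$$

The same holds for $-g$. Put $C_1=4(2A+N+1)$. For $n\le2T/\ell$ independent copies $w_i^*$ of $w_1$, Markov's inequality gives

$$\Pr\Big(\Big|\sum_{i=1}^n\big(g(w_i^*)-\mathrm Eg\big)\Big|>C_1T^{1/4}\Big)\le2e^{2A\ell-C_1\ell/4}=2T^{-N-1}. \tag{A.1}$$

Choose $C_2\ge1$ with $a^{C_2}\le e^{-N-2}$ and let $q=\lceil C_2\ell\rceil$, so that $\beta_{\rm mix}(q)\le BT^{-N-2}$. Split $\{1,\dots,k\}$ into residue classes modulo $q$. Each class has $n\le T/q+1\le2T/\ell$ elements. The law of its observations is within $n\beta_{\rm mix}(q)$ of the law of $(w_1^*,\dots,w_n^*)$ in total variation. Indeed, making the last observation independent of the earlier ones costs at most $\beta_{\rm mix}(q)$ by definition, and we iterate.

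By (A.1), the centered sums over all $q$ classes are therefore at most $C_1T^{1/4}$ in absolute value, except on an event of probability at most

$$2qT^{-N-1}+T\beta_{\rm mix}(q)\le(2q+B)T^{-N-1}.$$

This is at most $T^{-N}$ for large $T$. Adding the $q\le(C_2+1)\ell$ sums proves the lemma. $\square$

### Proof of Theorem 3.1

It suffices to prove (ii). Part (i) is then immediate, and (iii) follows from Assumption 1, the continuous mapping theorem and Slutsky's lemma. Put $h_T=T^{1/4}\log T$.

**Step 1: Localization.** Let $\Omega=\mathrm E[x_tx_t']$. By Assumption 3(iii)–(iv), $c\,\Omega\le D(\tau)\le\bar f\,\Omega$. Hence $\Omega$ is positive definite and $D(\tau)^{-1}$ is bounded on $\mathcal T$. Assumptions 1 and 2 now give $\sup_\tau\|\widehat\beta(\tau)-\beta_0(\tau)\|=O_p(T^{-1/2})$. Also,

$$\Pr\Big(\max_{t\le T}\|x_t\|>T^{1/4}\Big)\le\mathrm E\big[\|x_1\|^4I(\|x_1\|^4>T)\big]\to0.$$

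It is therefore enough to fix $L\ge1$ and prove the bound on the event

$$\sup_{\tau\in\mathcal T}\|\widehat\beta(\tau)-\beta_0(\tau)\|\le LT^{-1/2},\qquad\max_{t\le T}\|x_t\|\le T^{1/4}. \tag{A.2}$$

The quantile $x_t'\beta_0(\tau)$ lies between its values at $\min\mathcal T$ and $\max\mathcal T$, so $\beta_0(\tau)'\Omega\beta_0(\tau)$ is bounded. On (A.2), all $\beta_0(\tau)$ and $\widehat\beta(\tau)$ thus lie in a fixed ball. Let $\Gamma$ be a nonrandom $1/T$-net of this ball with $O(T^p)$ points.

**Step 2: The union bound.** We use the following consequence of the Cauchy–Schwarz inequality:

$$y\text{ lies weakly between }x'\beta\text{ and }x'\gamma\quad\Longrightarrow\quad|y-x'\gamma|\le\|x\|\,\|\beta-\gamma\|. \tag{A.3}$$

Let $\bar x=xI(\|x\|\le T^{1/4})$ and $\delta=3LT^{-1/2}$. For $\gamma,\eta\in\Gamma$ with $\|\gamma-\eta\|\le\delta$, define

$$d_{\gamma,\eta}(w)=\bar x\,\{I(y\le x'\gamma)-I(y\le x'\eta)\},\qquad s_\gamma(w)=\|\bar x\|\,I\big(|y-x'\gamma|\le\|x\|/T\big).$$

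Let $g$ be $s_\gamma$ or a coordinate of $d_{\gamma,\eta}$. By (A.3),

$$|g|\le\|\bar x\|\,I\big(|y-x'\gamma|\le\delta\|x\|\big)\le T^{1/4}.$$

Given $x$, this indicator has mean at most $2\bar f\delta\|x\|$. Since $\|x\|\ge1$, we get $\mathrm E|g|^j\le2\bar f\delta\,\mathrm E\|x_1\|^4$ for $j=2,3$. In the same way, $T\,\mathrm Es_\gamma\le2\bar f\,\mathrm E\|x_1\|^2$.

Apply Lemma A.1, with $A=6L\bar f\,\mathrm E\|x_1\|^4$ and $N=2p+2$, to each of the $O(T^{2p+1})$ pairs $(g,k)$. For a constant $C$ not depending on $T$, with probability $1-O(1/T)$,

$$\Big\|\sum_{t=1}^kd_{\gamma,\eta}(w_t)-k\,\mathrm Ed_{\gamma,\eta}\Big\|\le Ch_T\qquad\text{and}\qquad\sum_{t=1}^Ts_\gamma(w_t)\le Ch_T \tag{A.4}$$

hold simultaneously for all such $\gamma,\eta$ and all $0\le k\le T$.

**Step 3: Tying down.** The rest of the argument is deterministic. Take a sample satisfying (A.2) and (A.4), and any $(r,\tau)$. Choose $\gamma,\eta\in\Gamma$ within $1/T$ of $\widehat\beta(\tau)$ and $\beta_0(\tau)$, respectively. Then $\|\gamma-\eta\|\le\delta$ and $\bar x_t=x_t$, and (A.3) gives

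$$\|z_t(\tau)-\widehat z_t(\tau)-d_{\gamma,\eta}(w_t)\|\le s_\gamma(w_t)+s_\eta(w_t).$$

Let $\Delta_k=\sum_{t\le k}(z_t(\tau)-\widehat z_t(\tau))$. Let $m$ be the vector $\mathrm Ed_{\gamma,\eta}$ in (A.4) for this pair, so that $\|m\|\le\mathrm E\|x_1\|$. By (A.4), $\|\Delta_k-km\|\le3Ch_T$ for every $k\le T$. Since $|[rT]-rT|\le1$,

$$\|\Delta_{[rT]}-r\Delta_T\|\le6Ch_T+\mathrm E\|x_1\|. \tag{A.5}$$

Next, zero is a subgradient of (1) at $\widehat\beta(\tau)$. Thus $\sum_tv_tx_t=0$ for some $v_t\in[\tau-1,\tau]$, where $v_tx_t=\widehat z_t(\tau)$ whenever $y_t\ne x_t'\widehat\beta(\tau)$. Using (A.3) and (A.4) again,

$$\Big\|\sum_{t=1}^T\widehat z_t(\tau)\Big\|\le\sum_{t=1}^T\|x_t\|\,I\big(y_t=x_t'\widehat\beta(\tau)\big)\le\sum_{t=1}^Ts_\gamma(w_t)\le Ch_T. \tag{A.6}$$

Finally, by the definition of $u_T$,

$$\sqrt T\,u_T(r,\tau)=r\sum_{t=1}^T\widehat z_t(\tau)-\big(\Delta_{[rT]}-r\Delta_T\big).$$

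By (A.5) and (A.6), $\|u_T(r,\tau)\|\le T^{-1/2}(7Ch_T+\mathrm E\|x_1\|)$ for every $(r,\tau)$. This proves (ii). $\square$

### Proof of Theorem 3.2

Theorem 3.1 gives $\widehat S(T,\tau)=u_T(1,\tau)=o_p(1)$ and $\max_k\|\widehat S(k,\tau)\|=O_p(1)$, uniformly in $\tau$. We suppress $\tau$ below, and all orders are uniform in it.

Put $\zeta_t=T^{-1/2}\widehat z_t-I(t=T)\widehat S(T)$ and $F(r)=\sum_{t=1}^T\zeta_tI(t/T\le r)$. Then $\sum_t\zeta_t=0$, and $F(r)$ equals $\widehat S([rT])$ on $[0,1)$ and zero elsewhere.

On $(-1,1)$, $\mathcal K_b(v)$ equals an affine function minus $\int(v-u)_+\,\mu(du)$. In particular it is Lipschitz, so summation by parts gives $V:=\sum_s\mathcal K_b(1-s/T)\zeta_s=O_p(1)$. Hence

$$\widehat\Lambda^{\rm KE}-\sum_{t,s}\mathcal K_b\Big(\frac{t-s}T\Big)\zeta_t\zeta_s'=\widehat S(T)V'+V\widehat S(T)'+\widehat S(T)\widehat S(T)'=o_p(1).$$

The affine part of $\mathcal K_b$ contributes nothing to the double sum, because $\sum_t\zeta_t=0$. For the remaining part,

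$$\sum_{t,s}\Big(\frac{t-s}T-u\Big)_+\zeta_t\zeta_s'=\int\sum_{t,s}I\Big(\frac sT\le r<\frac tT-u\Big)\zeta_t\zeta_s'\,dr=-\int F(r+u)F(r)'\,dr.$$

Therefore $\widehat\Lambda^{\rm KE}=\iint F(r+u)F(r)'\,dr\,\mu(du)+o_p(1)$. Since $\mu$ is finite, this functional is continuous in the uniform norm on the closed subspace of $\ell^\infty([0,1]\times\mathcal T)$ consisting of functions that are Borel in $r$. Theorem 3.1(iii) and the continuous mapping theorem finish the proof. $\square$

### Proof of Theorem 3.3

This deduction is essentially that of CGRVY. Summation by parts gives

$$\Phi_j(\tau)=\phi_j(1)\widehat S(T,\tau)-\int_0^1\widehat S([rT],\tau)\,d\phi_j(r).$$

By Theorem 3.1, the $\Phi_j$ converge jointly to the centered, jointly Gaussian processes $H_j(\tau)=-\int_0^1\widetilde G(r,\tau)\,d\phi_j(r)$. If $U$ is uniform on $[0,1]$, then $r\wedge s-rs=\operatorname{Cov}(I(U>r),I(U>s))$. Integrating against $d\phi_i(r)\,d\phi_j(s)$ gives

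$$\operatorname{Cov}\big(H_i(\tau_1),H_j(\tau_2)\big)=\operatorname{Cov}\big(\phi_i(U),\phi_j(U)\big)\,\Lambda(\tau_1,\tau_2)=I(i=j)\,\Lambda(\tau_1,\tau_2).$$

So the $H_j$ are independent copies of $G(1,\cdot)$, and the result follows by continuous mapping. $\square$
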